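# HOW MUCH OF THE UNIQUENESS RANGE CAN REAL-VALUED ALGORITHMS RECOVER FOR NEARLY SQUARE GAUSSIAN SYSTEMS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian system of $n$ equations in $m$ unknowns has at most one solution with up to $n/2$ nonzero entries. Basis Pursuit covers only part of this range. Even when $n/m$ is close to one, it fails on some vectors beyond about $0.239\,m$ nonzero entries in the real case and $0.306\,m$ in the complex case. This paper goes past both limits. We define a threshold by a moment problem. For every $\rho$ below it, and for $m-n\le c(\rho)m$, a bounded number of real linear programs and real eigendecompositions recovers all $\rho m$-sparse vectors simultaneously, with high probability over the matrix. The complex threshold is found exactly and is about $0.4325$. The real one lies between $0.3108$ and $0.3174$.

We also show that the threshold is a barrier for low-degree polynomials. Above it, there are sparse instances that tests of degree $o((m-n)^3/m^2)$ cannot tell from instances with no sparse solution. This is evidence, though not a proof, that efficient algorithms cannot reach the rest of the uniqueness range when $m-n\ge m^{2/3+\varepsilon}$.

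## 1. INTRODUCTION

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We wish to recover a sparse vector $\mathbf s\in\mathbb K^m$ from

$$\mathbf A\mathbf s=\mathbf x, \tag{1}$$

where $\mathbf A$ is $n\times m$ and $r\triangleq m-n\ge1$. Write $\|\mathbf s\|_0$ for the number of nonzero entries of $\mathbf s$, and $\mathit{Spark}(\mathbf A)$ for the size of the smallest dependent set of columns. The *uniqueness range* is given by the following classical result [2, 3].

**Theorem 1.** At most one solution of (1) satisfies $\|\mathbf s\|_0<\frac12\mathit{Spark}(\mathbf A)$.

Sharif-Nassab, Kharratzadeh, Babaie-Zadeh and Jutten [1] reduced a complex system to a real one by separating real and imaginary parts. After a random global phase rotation, their reduction preserves the sparsest solution throughout this range. The real system must still be solved, however. They used Basis Pursuit (BP), that is, $\ell^1$ minimization, which is a linear program (LP) over the reals. The resulting guarantee is weaker than that of complex BP, a second-order cone program (SOCP), and both are far from Theorem 1. This leaves open how much of the uniqueness range efficient real-valued algorithms can cover.

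We study this question when the entries of $\mathbf A$ are independent copies of a standard Gaussian $Z\in\mathbb K$ (centered, with $\mathbb E|Z|^2=1$, and circular if $\mathbb K=\mathbb C$). Then $\mathit{Spark}(\mathbf A)=n+1$ almost surely. We ask for *uniform* recovery, so $\mathbf s$ may depend on $\mathbf A$. We take $r/m$ small, which is the low-rate case of error correction over the reals [4]. The limit of BP in this regime is due to Dwork, McSherry and Talwar [5] for $\mathbb K=\mathbb R$, and the complex case is similar.

**Theorem 2.** Define $t$ by $\mathbb E\,|Z|1_{|Z|>t}=\frac12\mathbb E|Z|$, and let $\rho>\mathbb P(|Z|>t)$. With probability tending to one, BP fails on some $\rho m$-sparse vector. The bound $\mathbb P(|Z|>t)$ is about $0.2390$ for $\mathbb R$ and $0.3064$ for $\mathbb C$.

Indeed, $\ker\mathbf A$ contains a vector $\mathbf h$ distributed as a standard Gaussian vector. The set $S$ of its $\lfloor\rho m\rfloor$ largest entries carries more than half of its $\ell^1$ norm, so BP prefers $-\mathbf h_{S^c}$ to $\mathbf h_S$. The same vector defeats the LP of [1], because the phases of its entries are uniform.

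Minimizing the $\ell^p$ quasi-norm with small $p$ approaches the uniqueness bound [6], but that problem is nonconvex. The constant $0.239$ also limits $\ell^1$ regression under adversarial corruptions [7]. Reweighting [8] and message passing [9] improve on BP for signals chosen independently of $\mathbf A$, which is also the setting of the known phase transition of complex BP [10, 11]. Sum-of-squares algorithms for regression tolerate many outliers, but need $m$ superlinear in $r$ [12, 13]. We know of no earlier efficient method that passes the bounds of Theorem 2 when $r$ is proportional to $m$. On the negative side, decoding below half the minimum distance is NP-hard under randomized reductions for worst-case codes over finite fields [14], but that result does not concern random matrices.

In this paper we define a constant $\rho_{\mathbb K}$, and give a real-valued algorithm that recovers all $\rho m$-sparse vectors when $\rho<\rho_{\mathbb K}$ and $r\le c(\rho)m$. We prove a matching lower bound for polynomial tests of degree $o(r^3/m^2)$. The limiting fractions $\|\mathbf s\|_0/m$, as $r/m\to0$, compare as follows.

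| | BP fails above | $\rho_{\mathbb K}$ | Uniqueness |
|---|---|---|---|
| Real | $\approx0.2390$ | between $0.3108$ and $0.3174$ | $1/2$ |
| Complex | $\approx0.3064$ | $\approx0.4325$ | $1/2$ |

Several ingredients come from elsewhere. Eigenvectors of a covariance matrix weighted by the observations are a standard tool for single-index models [15, 16]. Our masking condition says that such a model has generative exponent at least three, in the terminology of [17]. Lower bounds by moment matching go back to [18] and were applied to regression with outliers in [19]. Removing detected entries from the $\ell^1$ objective is the idea of [20]. What is new here is the threshold, its evaluation, and an algorithm that attains it against every signal at once.

Section 2 presents the algorithm, Section 3 evaluates $\rho_{\mathbb K}$, and Section 4 proves the lower bound.

## 2. THE APPROACH

### 2.1. Main idea

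Identify $\mathbb K$ with $\mathbb R^d$, where $d\in\{1,2\}$, and write $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$. We treat $V\triangleq\ker\mathbf A$ as a real vector space, with inner product $\langle\mathbf h,\mathbf h'\rangle=\operatorname{avg}_i h_i^Th_i'$ and norm $\|\mathbf h\|=\|\mathbf h\|_2/\sqrt m$. For $\mathbb K=\mathbb C$, it is the kernel of the real system of [1].

Every solution of (1) has the form $\mathbf y=\mathbf s+\mathbf h$ with $\mathbf h\in V$. When $r/m$ is small, the entries of every $\mathbf h\in V$ look like a Gaussian sample. Moreover, $y_i=h_i$ outside the support of $\mathbf s$. We can find a direction correlated with $\mathbf h$ unless $y_i$ reveals nothing about the first two moments of $h_i$. The threshold measures how many entries must be changed to hide these moments.

Let $\mathcal Q$ be the space of real polynomials $q$ of degree at most two on $\mathbb R^d$ with $\mathbb Eq(Z)=0$. We write

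$$q(z)=b^Tz+\operatorname{tr}\big(B(zz^T-I/d)\big),\qquad \|q\|=|b|+\|B\|_F, \tag{2}$$

with $B$ symmetric. Note that $|q(z)|\le\|q\|(1+|z|+|z|^2)$.

**Definition 1.** A pair $(Z,Y)$ of $\mathbb K$-valued random variables is *masking* if $Z$ is standard Gaussian and $\mathbb E[q(Z)\mid Y]=0$ for all $q\in\mathcal Q$. We set

$$\rho_{\mathbb K}\triangleq\inf\{\mathbb P(Y\ne Z):(Z,Y)\text{ is masking}\}.$$

Section 3 shows, independently of this section, that $\rho_{\mathbb K}<1/2$. Let $\mu_j$ be the $j$-th largest of the numbers $|s_i|$, with $\mu_j=0$ for $j>m$, and put $\mu_*\triangleq\mu_{\lfloor\rho m\rfloor+1}$.

**Theorem 3.** Let $0<\rho<\rho_{\mathbb K}$. There are constants $c,C>0$ and a deterministic algorithm, depending only on $\rho$ and $\mathbb K$, with the following property. If $\mathbf A$ is Gaussian and $r\le cm$, then with probability at least $1-Ce^{-cm}$, for all $\mathbf s\in\mathbb K^m$ the output $\hat{\mathbf s}$ on input $(\mathbf A,\mathbf A\mathbf s)$ satisfies

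$$\|\hat{\mathbf s}-\mathbf s\|_2\le C\sqrt m\,\mu_*. \tag{3}$$

In particular, $\hat{\mathbf s}=\mathbf s$ whenever $\|\mathbf s\|_0\le\rho m$. The algorithm makes at most $C$ calls to real BP and to real symmetric eigendecomposition, each in dimension at most $2m$. It uses $O(m^3)$ further operations in exact real arithmetic.

We prove the theorem in the next two subsections. Throughout, $\rho$ is fixed and $\gamma\triangleq(\frac12-\rho)/2$, so that $\rho+\gamma<\frac12$.

### 2.2. A spectral approach

Call a continuous map $y\mapsto q_y$, from the sphere $\mathbb K\cup\{\infty\}$ to the unit ball of $\mathcal Q$, a *test*. Finitely many tests suffice to detect that masking has failed.

**Lemma 1.** There are $\kappa\in(0,1)$, a finite set $\mathcal F$ of bounded Lipschitz functions on $\mathbb K$, and a finite set $\mathcal T$ of tests such that the following holds. Suppose that $\mathbb K$-valued random variables $X,Y$ satisfy

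$$\mathbb E|X|^2=1,\qquad \max_{f\in\mathcal F}|\mathbb Ef(X)-\mathbb Ef(Z)|\le\kappa,\qquad \mathbb P(|Y-X|>\kappa)\le\rho.$$

Then $\mathbb E\,q_Y(X)\ge\kappa$ for some $q\in\mathcal T$.

*Proof.* Enumerate the functions $\cos(\theta^Tz)$ and $\sin(\theta^Tz)$ with rational $\theta$. Enumerate also a uniformly dense set of tests, which we may take to be polynomials on the sphere. Suppose that, for every $j\ge2$, the statement fails for $\kappa=1/j$ and the first $j$ members of both lists. Let $(X_j,Y_j)$ be a counterexample.

The pairs are tight in $\mathbb K\times(\mathbb K\cup\{\infty\})$, so a subsequence converges in law to a pair $(X,Y)$. The characteristic function of $X$ is that of $Z$. Since $\mathbb E|X_j|^2=1=\mathbb E|X|^2$, the variables $|X_j|^2$ are uniformly integrable. Hence $\mathbb E\,q_Y(X)\le0$ for every test. Applying this to $q$ and $-q$ shows that all elements of $\mathcal Q$ have conditional mean zero given $Y$.

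For each $\varepsilon>0$ the set $\{|y-x|\le\varepsilon\}$ is closed, so its limiting probability is at least $1-\rho$. Thus $\mathbb P(Y\ne X)\le\rho$. Replacing the value $Y=\infty$ by $0$ gives a masking pair, which contradicts $\rho<\rho_{\mathbb K}$. □

Put $D\triangleq\lceil(16/\kappa)^2\rceil$. The next lemma contains everything we need to know about $\mathbf A$.

**Lemma 2.** There are $a\in(0,1]$ and $c,C>0$ such that, if $r\le cm$, the following hold with probability at least $1-Ce^{-cm}$.

- (i) Every unit $\mathbf h\in V$ satisfies $|\operatorname{avg}_if(h_i)-\mathbb Ef(Z)|\le\kappa$ for all $f\in\mathcal F$.
- (ii) Every unit $\mathbf h\in V$ has at most $\gamma m$ entries with $|h_i|\le a$.
- (iii) All orthonormal $\mathbf h^1,\dots,\mathbf h^D\in V$ satisfy $\operatorname{avg}_i\big\|\sum_{l=1}^D\big(h_i^l(h_i^l)^T-I/d\big)\big\|_F\le2\sqrt D$.

*Proof.* The kernel is uniformly distributed, so we may take it to be the column space of an $m\times r$ standard Gaussian matrix $\mathbf G$. Then $\mathbf U=\sqrt m\,\mathbf G(\mathbf G^H\mathbf G)^{-1/2}$ is an isometry from $\mathbb K^r$ onto $V$. Let $\mathbf g$ denote a standard Gaussian row.

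Fix $\varepsilon>0$ and a function $f$ on $\mathbb K^D$ satisfying $|f(z)-f(z')|\le C_f(1+|z|+|z'|)|z-z'|$. We claim that, with the stated probability,

$$\big|\operatorname{avg}_if\big((\mathbf U\mathbf v_1)_i,\dots,(\mathbf U\mathbf v_D)_i\big)-\mathbb Ef(\mathbf g\mathbf v_1,\dots,\mathbf g\mathbf v_D)\big|\le\varepsilon \tag{4}$$

for all unit vectors $\mathbf v_1,\dots,\mathbf v_D$.

For fixed vectors, and with $\mathbf G$ in place of $\mathbf U$, the terms are independent with bounded subexponential norms. Bernstein's inequality [21] bounds the probability of a deviation $\varepsilon/2$ by $2e^{-c'm}$. An $\eta$-net of the $D$-tuples has at most $(3/\eta)^{dDr}$ elements, so a union bound applies once $r/m$ is small. The same inequality and a net argument put all singular values of $\mathbf G/\sqrt m$ in $[1-\eta,1+\eta]$, and therefore $\|(\mathbf U-\mathbf G)\mathbf v\|\le\eta$ for unit $\mathbf v$. By Cauchy–Schwarz, passing from the net to all tuples and from $\mathbf G$ to $\mathbf U$ changes both terms of (4) by $O(\eta)$. Choosing first $\eta$ and then $c$ small proves the claim.

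Part (i) follows at once. For (ii), choose $a$ with $\mathbb P(|Z|\le2a)\le\gamma/2$, and use a Lipschitz function between $1_{|z|\le a}$ and $1_{|z|\le2a}$.

For (iii), let the $\mathbf v_l$ be orthonormal over $\mathbb R$, and put $z_l=\mathbf g\mathbf v_l$. The matrix $\sum_lz_lz_l^T$ has mean $(D/d)I$. Each of its $d^2$ entries is a quadratic form, of Frobenius norm at most $\sqrt D$, in independent real Gaussians of variance $1/d$. Such an entry has variance at most $2D/d^2$. So the expectation in (4) is at most $\sqrt{2D}$, and we take $\varepsilon=1/2$. □

From now on assume (i)–(iii). For a solution $\mathbf y$ of (1), let $\tau(\mathbf y)\triangleq\|\mathbf y-\mathbf s\|$ be its error, and let $\sigma(\mathbf y)$ be the $\lceil m/2\rceil$-th smallest of the numbers $|y_i|$. The computable quantity $\sigma$ estimates the error:

$$a\,\tau(\mathbf y)-\mu_*\le\sigma(\mathbf y)\le\tau(\mathbf y)/\sqrt\gamma+\mu_*. \tag{5}$$

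To see this, put $\mathbf h=\mathbf y-\mathbf s$. We have $|y_i-h_i|\le\mu_*$ outside at most $\rho m$ indices. Each of the bounds $|h_i|\ge a\tau$ and $|h_i|\le\tau/\sqrt\gamma$ fails on at most $\gamma m$ indices, by (ii) and by Markov's inequality respectively. Since $\rho+\gamma<\frac12$, (5) follows.

Let $\beta\triangleq\sqrt{\kappa/(16D)}$. By uniform continuity on the sphere, choose $\zeta\in(0,\frac12]$ such that $\|q_y-q_{y/\theta}\|\le\kappa/6$ for all $q\in\mathcal T$, all $y$, and all $\theta\in[1,1+\zeta]$.

**Approach 1** (from a solution $\mathbf y$ to a list of solutions).

Step 1) Put $\mathbf y$ in the list and compute $\sigma=\sigma(\mathbf y)$. If $\sigma>0$, perform Steps 2 and 3 for every $q\in\mathcal T$ and every $t=\frac12\sqrt\gamma\,\sigma(1+\zeta)^j$, $j=0,1,\dots$, with $t\le3\sigma/a$.

Step 2) Let $b_i,B_i$ be the coefficients of $q_{y_i/t}$ in (2). On $V$, form

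$$\ell(\mathbf u)=\operatorname{avg}_ib_i^Tu_i,\qquad M(\mathbf u)=\operatorname{avg}_iu_i^TB_iu_i-\frac{\|\mathbf u\|^2}{d}\operatorname{avg}_i\operatorname{tr}B_i.$$

Let $\mathbf e_0$ be a unit vector maximizing $\ell$. Let $\mathbf e_1,\dots,\mathbf e_D$ be orthonormal eigenvectors of $M$ for its $D$ largest eigenvalues, or a full eigenbasis if $\dim V<D$.

Step 3) Add all the vectors $\mathbf y\pm\beta t\,\mathbf e_l$ to the list.

The length of this list is bounded in terms of $\rho$ alone.

**Lemma 3.** There is a constant $C_2$ such that, for every $\xi>0$, a number of applications of Approach 1 depending only on $\xi$ and $\rho$ turns any solution $\mathbf y$ into a solution $\mathbf y'$ with

$$\tau(\mathbf y')\le\max\{\xi\,\tau(\mathbf y),\,C_2\mu_*\}.$$

*Proof.* Let $C_1=\max\{2/a,1/\kappa\}$, and suppose first that $\tau=\tau(\mathbf y)>C_1\mu_*$. By (5), $a\tau/2\le\sigma\le2\tau/\sqrt\gamma$. So Step 1 tries some $t$ with $1\le t/\tau\le1+\zeta$.

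Put $\mathbf u=(\mathbf y-\mathbf s)/\tau$. For a uniform index $i$, the pair $(u_i,y_i/\tau)$ satisfies the hypotheses of Lemma 1. Hence $\operatorname{avg}_iq_{y_i/\tau}(u_i)\ge\kappa$ for some $q\in\mathcal T$. Replacing $y_i/\tau$ by $y_i/t$ costs at most $3\cdot\kappa/6$, and so

$$\ell(\mathbf u)+M(\mathbf u)\ge\kappa/2.$$

We claim that $|\langle\mathbf u,\mathbf e_l\rangle|\ge\beta$ for some $l$. This is clear if $\dim V<D$. Otherwise there are two possibilities.

- $\ell(\mathbf u)\ge\kappa/4$. The form $\ell$ has norm at most one, so $\langle\mathbf u,\mathbf e_0\rangle\ge\kappa/4\ge\beta$.
- $M(\mathbf u)\ge\kappa/4$. All eigenvalues of $M$ are at most $2$. By (iii), the $D$ largest have sum at most $2\sqrt D$, *whatever the matrices $B_i$ are*. So all the other eigenvalues are at most $2/\sqrt D\le\kappa/8$. Thus $\kappa/4\le2\sum_{l=1}^D\langle\mathbf u,\mathbf e_l\rangle^2+\kappa/8$, which gives the claim.

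With the right sign in Step 3, the new squared error is at most

$$\tau^2-2\beta^2t\tau+\beta^2t^2\le(1-\tfrac34\beta^2)\tau^2.$$

Now apply Approach 1 recursively to every member of the list, to depth $J$. Each list contains its input, so the final list has a member with error at most $E=\max\{(1-\frac34\beta^2)^{J/2}\tau(\mathbf y),\,C_1\mu_*\}$. Let $\mathbf y'$ be the member with the smallest $\sigma$. Using both sides of (5),

$$\tau(\mathbf y')\le(E/\sqrt\gamma+2\mu_*)/a. \tag{6}$$

It remains to choose $J$ with $(1-\frac34\beta^2)^{J/2}\le a\sqrt\gamma\,\xi/2$, and $C_2=2(C_1/\sqrt\gamma+2)/a$. □

### 2.3. Exact recovery by linear programming

Lemma 3 only shrinks the error. To finish exactly, in a number of steps independent of the magnitudes in $\mathbf s$, we use the LP of [1]. Let $N(z)=|\operatorname{Re}z|+|\operatorname{Im}z|$. For an index set $\Lambda$, consider

$$\text{minimize }\sum_{i\in\Lambda}N(z_i)\quad\text{subject to}\quad\mathbf A\mathbf z=\mathbf x. \tag{7}$$

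Eliminate the unknowns outside $\Lambda$ and separate real and imaginary parts. Then (7) becomes an ordinary real BP problem, followed by back-substitution. Put $c_0\triangleq a^2/512$ and $C_0\triangleq46/a$.

**Lemma 4.** Let $|\Lambda|\ge m/2$, and let $T\subset\Lambda$ satisfy $|T|\le c_0m$. Every minimizer $\mathbf z$ of (7) satisfies $\tau(\mathbf z)\le C_0\max_{i\in\Lambda\setminus T}|s_i|$.

*Proof.* Put $\mathbf h=\mathbf z-\mathbf s$ and $\tau=\|\mathbf h\|$. Optimality and the triangle inequality give

$$\sum_{\Lambda\setminus T}N(h_i)\le\sum_TN(h_i)+2\sum_{\Lambda\setminus T}N(s_i).$$

By (ii), the left side is at least $(\frac12-c_0-\gamma)ma\tau\ge ma\tau/8$. By Cauchy–Schwarz, the first sum on the right is at most $\sqrt{2c_0}\,m\tau=ma\tau/16$. The last term is at most $2\sqrt2\,m\max_{\Lambda\setminus T}|s_i|$. □

Set $L\triangleq\sqrt{2/c_0}+1/\sqrt\gamma$ and $\xi\triangleq1/(3LC_0)$.

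**Approach 2.**

Step 1) Let $\mathbf y^0$ be the minimum $\ell^2$ norm solution of (1).

Step 2) For $k=0,\dots,\lceil4/c_0\rceil-1$, apply Lemma 3 to $\mathbf y^k$ to obtain $\mathbf y'$. Let $\Lambda$ index the $\lceil m/2\rceil$ entries of $\mathbf y'$ of smallest modulus, and let $\mathbf y^{k+1}$ solve (7).

Step 3) Return the vector $\mathbf y^k$ with the smallest $\sigma(\mathbf y^k)$.

*Proof of Theorem 3.* By enlarging $C$, we may assume that $m$ is so large that $p\triangleq\lfloor c_0m/2\rfloor\ge c_0m/4$. Let $C_3=3\max\{1,LC_2\}$. We claim that

$$\tau(\mathbf y^k)\le C_0\mu_j\ \text{ and }\ \mu_j>C_3\mu_*\quad\Longrightarrow\quad\tau(\mathbf y^{k+1})\le C_0\mu_{j+p}. \tag{8}$$

Let $\tau'=\tau(\mathbf y')$. The hypotheses and Lemma 3 give $L\tau'\le\mu_j/3$ and $\mu_*<\mu_j/3$. If $i\in\Lambda$ and $|s_i|\ge\mu_j$, then (5) gives

$$|y_i'-s_i|\ge\mu_j-\tau'/\sqrt\gamma-\mu_*>\sqrt{2/c_0}\;\tau'.$$

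By Markov's inequality, there are at most $c_0m/2$ such indices. Hence $\Lambda$ contains at most $c_0m/2+p\le c_0m$ of the indices of the $j+p-1$ largest entries of $\mathbf s$. Taking these as $T$ in Lemma 4 proves (8).

Initially $\tau(\mathbf y^0)\le\|\mathbf s\|\le C_0\mu_1$. Also $\mu_{1+kp}=0$ for $k=\lceil4/c_0\rceil$. Take the first $k$ with $\mu_{1+kp}\le C_3\mu_*$. By (8), $\tau(\mathbf y^k)\le C_0C_3\mu_*$. The selection in Step 3 obeys (6) with $E=C_0C_3\mu_*$, which proves (3). The numbers of rounds and of list members depend only on $\rho$ and $\mathbb K$. □

**Remark 1.** The bound (3) also covers noise. Suppose that $\mathbf x=\mathbf A\mathbf s+\mathbf e$, with $\|\mathbf s\|_0\le\rho'm$ and $\rho'<\rho$. Applying (3) to $\mathbf s+\mathbf A^\dagger\mathbf e$ gives $\|\hat{\mathbf s}-\mathbf s\|_2\le(1+C/\sqrt{\rho-\rho'})\|\mathbf A^\dagger\mathbf e\|_2$.

## 3. THE VALUE OF THE THRESHOLD

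Let $w(u)\triangleq(1+u)/(2u)$ and $F(u)\triangleq\log(ue^{-u})-\log(w(u)e^{-w(u)})$. On $(0,\frac14]$,

$$F'(u)=\frac{4u-1}{2u^2}-\frac1{1+u}-1<0,$$

and $F(\frac15)>0>F(\frac14)$. Let $u_1$ be the zero of $F$ in this interval, and put $v_1=w(u_1)$. Let $u_2$ be the unique positive solution of

$$(3+2u_2)e^{-u_2}=2(1+u_1)e^{-u_1}+e^{-v_1}. \tag{9}$$

Numerically, $u_1\approx0.2265$, $v_1\approx2.708$ and $u_2\approx0.8382$.

**Theorem 4.** We have $\rho_{\mathbb C}=e^{-u_2}\approx0.4325$ and $0.3108<\rho_{\mathbb R}<0.3174$.

Lower bounds on $\rho_{\mathbb K}$ come from *certificates*. Suppose that a function $\psi$ and a bounded measurable family $q_y\in\mathcal Q$ satisfy

$$\psi(z)+q_y(z)\ge1_{y=z}\quad\text{for all }y,z. \tag{10}$$

Taking expectations shows that every masking pair has $\mathbb P(Y=Z)\le\mathbb E\psi(Z)$.

Upper bounds come from *completions*. Let $\Gamma$ be the law of $Z$, and let $\Omega$ be a centered ball. Suppose that finite measures $\nu_y$, depending measurably on $y\in\Omega$, satisfy

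$$q(y)+\int q\,d\nu_y=0\ \ (q\in\mathcal Q),\qquad \int_\Omega\nu_y\,\Gamma(dy)=\Gamma|_{\Omega^c}, \tag{11}$$

the first condition for almost every $y$. Then $1_\Omega(y)\,\Gamma(dy)\,(\delta_y+\nu_y)(dz)$ is the law of a masking pair with $\mathbb P(Y\ne Z)=\Gamma(\Omega^c)$.

### 3.1. The complex case

Here $|Z|^2$ is exponential with mean one, and $\mathcal Q$ is spanned by $|z|^2-1$ and the real and imaginary parts of $z$ and $z^2$.

*Proof of Theorem 4 for $\mathbb C$.* Take $\Omega=\{|y|^2\le u_2\}$. We define $\nu_y$ for $y=\sqrt u>0$, symmetric under conjugation, and extend it to other $y$ by rotation. The second condition in (11) then concerns only the distribution of $|z|^2$. The first becomes

$$\int z\,d\nu_y=-\sqrt u,\qquad\int z^2\,d\nu_y=-u,\qquad\int(|z|^2-1)\,d\nu_y=1-u. \tag{12}$$

*The range $0<u\le u_1$.* Let $v>1$ solve $ve^{-v}=ue^{-u}$. We put mass $\omega=(1-u)/(v-1)$ on the circle $|z|^2=v$, which gives the last equation of (12). Since $F(u)\ge0$, we have $v\le w(u)$, that is, $\omega\ge2u$.

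The other two equations require $\operatorname{Re}z$, under $\nu_y/\omega$, to have first and second moments

$$m_1=-\frac{\sqrt u}{\omega},\qquad m_2=\frac{v-u/\omega}{2}=\frac{\omega+1-2u}{2\omega}.$$

A law on $[-\sqrt v,\sqrt v]$ with these moments exists if $m_1^2\le m_2\le v$: mix $\delta_{m_1}$ with the law on the two endpoints that has mean $m_1$. The upper inequality is clear. The lower one is equivalent to $(\omega+1)(\omega-2u)\ge0$, which holds.

Differentiating $ve^{-v}=ue^{-u}$ gives $\omega e^{-u}du=e^{-v}|dv|$. So this range uses exactly the Gaussian mass on $\{|z|^2\ge v_1\}$.

*The range $u_1<u\le u_2$.* We put mass $2u$ on the line $\operatorname{Re}z=-1/(2\sqrt u)$, with average $|z|^2$ equal to $w(u)$. All of (12) follows, using $\operatorname{Re}z^2=2(\operatorname{Re}z)^2-|z|^2$. We are free to choose any law for $|z|^2$ that has mean $w(u)$ and is supported in $[1/(4u),\infty)$.

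Let $P_1$ be the image under $w$ of $2ue^{-u}du$ on $(u_1,u_2]$, and let $P_2$ be $e^{-v}dv$ on $[u_2,v_1]$. We must transport $P_1$ to $P_2$ by a mean-preserving kernel that respects this support condition. The two measures have equal mass by (9). They also have equal first moments, since

$$\int(v-1)\,dP_1=u_2e^{-u_2}-u_1e^{-u_1}=u_2e^{-u_2}-v_1e^{-v_1}=\int(v-1)\,dP_2.$$

The measure $P_1$ lives on $[w(u_2),v_1]$, and $w(u_2)>1>u_2$. At $v=w(u)$, its density relative to $P_2$ is $R(u)=4u^3e^{w(u)-u}$. This is increasing on $[\frac15,1]$, because $(\log R)'=(6u-2u^2-1)/(2u^2)>0$ there. Moreover, $R(\frac13)=\frac4{27}e^{5/3}<1$.

Consequently $(P_1-P_2)_+$ lives on an interval, all of whose points correspond to $u>\frac13$. The measure $(P_2-P_1)_+$ consists of a nonzero part $P_L$ to the left of this interval and a nonzero part $P_R$ to its right. This is the classical two-crossing situation [22].

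From $w(u)$, stay in place with probability $\min\{1,1/R(u)\}$. Otherwise, move according to the mixture of the normalized measures $P_L$ and $P_R$ that has mean $w(u)$. The moved mass is a linear combination of $P_L$ and $P_R$ with the same mass and first moment as $P_L+P_R$, so it equals $P_L+P_R$. The support condition holds when we stay, as $w(u)>1/(4u)$. It holds when we move, as then $1/(4u)<\frac34<u_2$. This completes (11) and proves $\rho_{\mathbb C}\le e^{-u_2}$.

*The certificate.* Put $\chi=1/(1+2u_2)\approx0.374$ and $\lambda=\chi/(v_1-1)\approx0.219$. With $u=|z|^2$, define

$$q_y(z)=\begin{cases}\lambda(1-|z|^2),&|y|^2\le u_1,\\[4pt] \chi\left[\dfrac{(1+2\operatorname{Re}\bar yz)^2}{1+2|y|^2}-1\right],&|y|^2>u_1,\end{cases}\qquad \psi(z)=\begin{cases}1-\lambda(1-u),&u\le u_1,\\ 1-2\chi u,&u_1<u\le u_2,\\ \chi,&u_2<u\le v_1,\\ \lambda(u-1),&u>v_1.\end{cases}$$

The $q_y$ form a bounded family in $\mathcal Q$. Since $1-\lambda>\chi$, we have $\psi\ge\max\{\chi,\lambda(u-1)\}$ everywhere, and so $\psi+q_y\ge0$. If $|y|^2>u_1$, then $q_y(y)=2\chi|y|^2$. Hence $\psi(y)+q_y(y)$ equals $1$ for $|y|^2\le u_2$, and is at least $\chi(1+2|y|^2)\ge1$ otherwise. This proves (10).

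For the pair constructed above, (10) is an equality almost surely. We have just seen this when $z=y$. Otherwise its left side is $\lambda(|z|^2-1)+\lambda(1-|z|^2)=0$ in the first range, and $\chi-\chi=0$ in the second. Therefore $\mathbb E\psi(Z)=1-e^{-u_2}$, and $\rho_{\mathbb C}\ge e^{-u_2}$. □

### 3.2. The real case

Let $\varphi$ be the standard normal density.

*Proof of Theorem 4 for $\mathbb R$.* Take $\Omega=[-1,1]$. For $0<y<1$, let $z>1$ solve $z\varphi(z)=y\varphi(y)$. The inequality $\sinh t\ge t$, at $t=\log y^{-2}$, says that $y^{-1}\varphi(y^{-1})\le y\varphi(y)$. Hence $z\le1/y$, which implies that $\omega=(1-y^2)/(z^2-1)$ satisfies $\omega z\ge y$.

We can therefore split mass $\omega$ between $z$ and $-z$ so that its first moment is $-y$. Call this measure $\nu_y$, and define $\nu_{-y}$ by reflection. The first condition in (11) holds by construction. The second follows from $\omega\varphi(y)\,dy=\varphi(z)|dz|$. So $\rho_{\mathbb R}\le\mathbb P(|Z|>1)<0.3174$.

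For the certificate, let $q_y=0$ if $|y|\le\frac34$, and $q_y(z)=\frac12\operatorname{sign}(y)z+\frac67(z^2-1)$ otherwise. Let

$$\psi(z)=\begin{cases}1,&|z|\le\frac34,\\ 1-\frac12|z|+\frac67(1-z^2),&\frac34<|z|\le1,\\ \frac12|z|+\frac67(1-z^2),&1<|z|\le\frac43,\\ 0,&|z|>\frac43.\end{cases}$$

The function $\frac12|z|+\frac67(1-z^2)$ is at most $\frac67+\frac7{96}<1$, and it is negative for $|z|>\frac43$. So $\psi$ dominates it, and $\psi+q_y\ge0$. On the four ranges, $\psi(y)+q_y(y)$ equals $1$, $1$, $|y|$, and a number above $\frac43$, respectively. Thus (10) holds. Direct integration gives

$$\mathbb E\psi(Z)=\mathbb P(|Z|\le1)+2\varphi(1)+\tfrac97\varphi(\tfrac43)-\tfrac{16}7\varphi(\tfrac34)=0.68918\ldots,$$

so $\rho_{\mathbb R}>0.3108$. □

## 4. A BARRIER ABOVE THE THRESHOLD

Let $\rho>\rho_{\mathbb K}$, and fix a masking pair with $\mathbb P(Y\ne Z)<\rho$. Replacing the value $0$ by $1$ if necessary, assume that $Y\ne0$. Let $\mathbf G$ be an $m\times r$ standard Gaussian matrix. We compare two laws for $(\mathbf G,\mathbf y)$.

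- Under $\mathsf P$, draw $\mathbf v$ uniformly from the unit sphere of $\mathbb K^r$. Then draw the $y_i$ independently from the law of $Y$ given $Z=(\mathbf G\mathbf v)_i$.
- Under $\mathsf Q$, the $y_i$ are independent copies of $Y$, independent of $\mathbf G$.

Both laws give instances of (1). Let $\mathbf W$ be a uniformly random $n\times m$ matrix with orthonormal rows whose kernel is the column space of $\mathbf G$. Let $\mathbf A'$ be an independent $n\times m$ Gaussian matrix. Set $\mathbf A=(\mathbf A'\mathbf A'^H)^{1/2}\mathbf W$ and $\mathbf x=\mathbf A\mathbf y$. By the polar decomposition, $\mathbf A$ is exactly Gaussian under both laws.

Under $\mathsf P$, the solution $\mathbf s=\mathbf y-\mathbf G\mathbf v$ is $\rho m$-sparse with probability $1-e^{-\Omega(m)}$, by Hoeffding's inequality. Under $\mathsf Q$, any $r+1$ rows of $[\mathbf G\ \ \mathbf y]$ are almost surely independent, so every solution has at least $n$ nonzero entries. Hence, if $\rho m<n$, an algorithm that recovers all $\rho m$-sparse vectors for most Gaussian matrices would distinguish $\mathsf P$ from $\mathsf Q$.

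**Theorem 5.** There are absolute constants $c,C>0$ such that the following holds for $\Delta\le cr^3/m^2$. Let $f\in L^2(\mathsf Q)$ be a polynomial of degree at most $\Delta$ in the real coordinates of $\mathbf G$, with arbitrary dependence on $\mathbf y$. Then

$$|\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f|^2\le C\sqrt{\Delta m^2/r^3}\;\operatorname{Var}_{\mathsf Q}f.$$

The proof is the usual low-degree computation [17, 23]. We include it to cover the complex case.

*Proof.* Expand $f=\sum_{|\alpha|\le\Delta}f_\alpha(\mathbf y)H_\alpha(\mathbf G)$ in orthonormal Hermite polynomials. The vector $\mathbf y$ has the same law under $\mathsf P$ and $\mathsf Q$. By Cauchy–Schwarz, it suffices to bound

$$\Sigma=\sum_{1\le|\alpha|\le\Delta}\mathbb E\big(\mathbb E_{\mathsf P}[H_\alpha(\mathbf G)\mid\mathbf y]\big)^2.$$

Rescale all real Gaussian coordinates to variance one. A row of $\mathbf G$ is then a vector $g\in\mathbb R^{dr}$, and the corresponding entry of $\mathbf G\mathbf v$ is $Z=O_{\mathbf v}^Tg$. Here $O_{\mathbf v}$ is a $dr\times d$ matrix with orthonormal columns, and $\|O_{\mathbf v}^TO_{\mathbf v'}\|_{\rm op}=|\mathbf v^H\mathbf v'|$.

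Let $\mathbf H_k$ be the symmetric tensor of orthonormal Hermite polynomials of degree $k$, and put $\eta_k(Y)=\mathbb E[\mathbf H_k(Z)\mid Y]$. The component of $g$ orthogonal to the columns of $O_{\mathbf v}$ is independent of $(Z,Y)$. Therefore

$$\mathbb E[\mathbf H_k(g)\mid\mathbf v,Y]=O_{\mathbf v}^{\otimes k}\eta_k(Y).$$

Masking means that $\eta_1=\eta_2=0$. Jensen's inequality gives $\mathbb E|\eta_k|^2\le k+1\le2^k$.

Under $\mathsf P$, the vector $\mathbf v$ is independent of $\mathbf y$, and the rows are independent given $(\mathbf v,\mathbf y)$. Let $\mathbf v'$ be an independent copy of $\mathbf v$. The terms of $\Sigma$ that have degree $k_i$ in row $i$, with total degree $k$, contribute

$$\mathbb E_{\mathbf v,\mathbf v'}\prod_{i=1}^m\mathbb E_Y\big\langle O_{\mathbf v}^{\otimes k_i}\eta_{k_i},\,O_{\mathbf v'}^{\otimes k_i}\eta_{k_i}\big\rangle\le2^k\,\mathbb E|\mathbf v^H\mathbf v'|^k\le2^k(k/r)^{k/2}.$$

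This contribution vanishes unless each $k_i$ is zero or at least three. There are at most $2^k\sum_{j\le k/3}\binom mj\le2^k(3em/k)^{k/3}$ such sequences. Hence

$$\Sigma\le\sum_{k=3}^{\Delta}\Big[4(3e)^{1/3}(km^2/r^3)^{1/6}\Big]^k\le C\sqrt{\Delta m^2/r^3},$$

provided that $c$ is small enough to make the bracket at most $\frac12$. □

**Remark 2.** When $r$ is proportional to $m$, Theorem 5 excludes all degrees $o(m)$. When $r\ge m^{2/3+\varepsilon}$, it excludes all degrees $o(m^{3\varepsilon})$. It is a bound for a restricted class of tests, not for all algorithms. Lattice reduction beats such bounds in some noiseless models [24]. To remove the exact discrete structure that those attacks use, one may replace $Y$ by an independent copy with a small fixed probability. The pair stays masking, so the theorem still applies.

## 5. CONCLUSIONS

For nearly square Gaussian systems, real-valued tools can do substantially better than complex BP. A bounded number of real LPs and eigendecompositions recovers every complex vector whose fraction of nonzero entries is at most a fixed $\rho<\rho_{\mathbb C}\approx0.4325$, whereas the SOCP fails above about $0.3064$. For real systems, the same method raises $0.239$ to more than $0.31$. In both cases, low-degree tests stop at the same threshold when $m-n\ge m^{2/3+\varepsilon}$, and this threshold lies strictly inside the uniqueness range.

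The constants in Theorem 3 come from a compactness argument and an exhaustive list search, so we do not claim that Approach 2 is practical as it stands. It remains open to determine the threshold at a general ratio $n/m$, and to extend the lower bound beyond polynomial tests.

## 6. REFERENCES

[1] A. Sharif-Nassab, M. Kharratzadeh, M. Babaie-Zadeh, and C. Jutten, "How to use real-valued sparse recovery algorithms for complex-valued sparse recovery?," in *Proc. EUSIPCO*, 2012.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, 2003.

[3] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[4] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[5] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

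[6] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$)," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[7] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," in *Proc. SOSA*, 2019.

[8] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

[9] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[10] Z. Yang, C. Zhang, and L. Xie, "On phase transition of compressed sensing in the complex domain," arXiv:1109.2275.

[11] A. Maleki, L. Anitori, Z. Yang, and R. Baraniuk, "Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP)," arXiv:1108.0477.

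[12] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," in *Proc. NeurIPS*, 2019.

[13] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," in *Proc. SODA*, 2020.

[14] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497.

[15] K.-C. Li, "On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[16] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[17] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," in *Proc. COLT*, 2024.

[18] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

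[19] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," in *Proc. NeurIPS*, 2021.

[20] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sci.*, vol. 3, 2010.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, 1963.

[23] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[24] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.
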